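\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Beyond Multiplicative Weights and Cutting Planes: Group-Fair Randomized Set Selection with the Optimal Number of Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Group-Fair Set Selection with the Optimal Number of Oracle Calls}
\institute{}
\maketitle

\begin{abstract}
Algorithms choose the products that shoppers see and the candidates who reach a shortlist, and these choices are expected to treat all groups fairly. One remedy is to draw the selected set from a lottery that maximizes a global utility while giving each of $m$ groups a quota in expectation. Tang and Yuan showed that polynomially many calls to a $(\rho,\mu)$-approximate solver for a weighted selection problem yield a $(\rho,\mu)$-approximate lottery. We determine how many calls are needed. To come within a factor $1-\epsilon$ of both guarantees, $\Theta(\log\binom{m+s}{m})$ calls are necessary and sufficient, where $s=\lceil\min\{W,m\}/\epsilon^2\rceil$ and $W$ is the width of the quotas. In particular, $O(m\log(1/\epsilon))$ calls suffice on every instance. The algorithm runs in expected polynomial time. It saves a factor of up to $\log m$ over the best of the known bounds for multiplicative weights, Lagrangian decomposition and cutting planes, and the bound is new even for fractional covering and zero-sum games. For fixed $\mu<1$ and $b$-bit utilities with $b\ge\log m$, we show that the guarantee with no loss at all costs $\Theta(m^2b)$ calls.
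\end{abstract}

\section{Introduction}
When a recommendation, a committee or a data summary is chosen by optimizing one score, some groups may receive very little. Often no single choice serves all of them, and it is natural to randomize. Tang and Yuan \cite{TY} proposed a general model for this. There is a family $\mathcal F$ of feasible sets, a global utility $f$, and a utility $g_t$ and a quota $\alpha_t$ for each group $t\in[m]$. Their problem \textbf{P.0} asks for a lottery over $\mathcal F$ that maximizes the expectation of $f$ and keeps the expectation of each $g_t$ at least $\alpha_t$.

Their main theorem is a reduction. It assumes an oracle that approximately maximizes $f+\sum_t z_tg_t$, losing a factor $\rho$ on the first term and $\mu$ on the second. It produces a lottery with the same two factors, up to an additive error in the objective. The proof runs the ellipsoid method inside a binary search, which takes on the order of $m^2$ calls per bit of precision for each value tried.

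No black-box reduction can raise $\rho$ or $\mu$ (see Section~\ref{sec:opt}). What can be improved is the number of calls, each of which solves a combinatorial problem. We find the optimal number. Let the width $W$ bound the ratios $g_t(S)/(\mu\alpha_t)$. Our contributions are as follows.

\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) uses the same oracle as \cite{TY}. It finds a $((1-\epsilon)\rho,(1-\epsilon)\mu)$-approximation with $O(T)$ calls, where
\[
T\asymp\begin{cases}
W\epsilon^{-2}\log(1+\epsilon^2m/W)&\text{if }W\le\epsilon^2m,\\
m\log(1+W/(\epsilon^2m))&\text{if }\epsilon^2m\le W\le m,\\
m\log(1/\epsilon)&\text{if }m\le W\le\infty .
\end{cases}
\]
No search over the objective value is needed.
\item We prove that $\Omega(T)$ calls are necessary in all three regimes, even for randomized algorithms and exact oracles (Theorem~\ref{thm:lower}).
\item For $b$-bit utilities, a small enough $\epsilon$ recovers the theorem of \cite{TY} without its additive error, using $O(m^2(b+\log m))$ calls. We prove that $\Omega(m^2b)$ calls are necessary for this when $\mu<1$ (Theorem~\ref{thm:exact}).
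\item We extend the algorithm to two-sided quotas and to pairwise fairness (Theorem~\ref{thm:variants}).
\end{itemize}

\paragraph{Additional Related Work.}
Building lotteries by approximate separation goes back at least to Carr and Vempala \cite{CV}. Daskalakis and Weinberg \cite{DW} treated bicriteria oracles, and \cite{CGS,HLP} apply the method to fair assortments and to games.

The best earlier call bounds that we know concern fractional covering, which is \textbf{P.0} without an objective. There are three.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Multiplicative weights \cite{PST,AHK} & $O(W\epsilon^{-2}\log m)$\\
Lagrangian decomposition \cite{Jansen} (see also \cite{GKPV}) & $O(m(\log m+\epsilon^{-2}\log(1/\epsilon)))$\\
Cutting planes \cite{Vaidya}, after truncating utilities & $O(m\log(m/\epsilon))$\\
\hline
\end{tabular}
\end{center}
Up to a constant, $T$ never exceeds any of them. When $\min\{W,m\}/\epsilon^2=\Theta(m)$, all three are of order at least $m\log m$, whereas $T=O(m)$. This includes the basic case of fixed accuracy and unrestricted utilities.

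Klein and Young \cite{KY} proved that multiplicative weights is optimal when $W/\epsilon^2$ is below roughly $\sqrt m$. Our results cover the remaining range and show that it eventually stops being optimal. Solutions with support $O(\epsilon^{-2}\log(2+\epsilon^2m))$ are known to exist at constant width by discrepancy theory \cite{Spencer,RR}, but those arguments sparsify a solution that is already in hand. Diakonikolas and Kornowski \cite{DK} recently gave nearly tight bounds for covering with matrix-vector products. That form of access is not available here, since $\mathcal F$ is exponentially large.

Our algorithm borrows several ideas. Its outline is the center-of-gravity method, based on Gr\"unbaum's inequality \cite{Grunbaum} and implemented by sampling as in \cite{BV}. We replace volume by a relative-entropy analogue of the Wills functional \cite{Vitale}. Its range is bounded by the mixture calculation used for universal portfolios \cite{CO}. Querying an average of regularized minimizers also appears in \cite{MG}, with a different average and with bounds that hold up to logarithmic factors. The new ingredients are the potential and the two inequalities in Lemmas~\ref{lem:center} and~\ref{lem:split}.

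\section{Preliminaries and Problem Statement}
Let $V$ be a finite set of items and $\mathcal F\subseteq2^V$. Let $f,g_1,\dots,g_m:\mathcal F\to\mathbb R_{\ge0}$, and write $g=(g_1,\dots,g_m)$. Groups with quota zero can be ignored, so let $\alpha_t>0$ for all $t$. The problem of \cite{TY} is
\[
\boxed{\ \textbf{P.0}\quad \max_{x\ge0}\ \sum_{S\in\mathcal F}x_Sf(S)\quad\text{s.t.}\quad
\sum_{S\in\mathcal F}x_Sg(S)\ge\alpha,\qquad\sum_{S\in\mathcal F}x_S\le1.\ }
\]
We assume that it is feasible and denote its value by $OPT$. A vector $x\ge0$ with $\sum_Sx_S\le1$ is a \emph{$(\rho,\mu)$-approximation} if $\sum_Sx_Sf(S)\ge\rho\,OPT$ and $\sum_Sx_Sg(S)\ge\mu\alpha$.

All data are rational, and $\rho,\mu\in(0,1]$ are known. We are also given a \emph{width} $W\in[1,\infty]$ with $g_t(S)\le W\mu\alpha_t$ for all $t$ and $S$. The choice $W=\infty$ is always allowed. Define
\[
H(m,s)=m\ln\Big(1+\frac sm\Big)+s\ln\Big(1+\frac ms\Big),\qquad
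T=H\Big(m,\frac{\min\{W,m\}}{\epsilon^2}\Big).
\]
The function $H$ is symmetric, homogeneous of degree one, and increasing in each argument. Its second term is at most $m$, so $H(m,s)=\Theta(m\ln(1+s/m))$ for $s\ge m$. This gives the three regimes above, and $H(m,s)=\Theta(\log\binom{m+s}m)$ for positive integers.

\section{Approximation Algorithm for \textbf{P.0}}\label{sec:alg}
The algorithm reaches $\mathcal F$ only through the following subroutine of \cite{TY}.

\begin{definition}[FairMax oracle]
A \emph{$(\rho,\mu)$-oracle} takes $z\in\mathbb R^m_{\ge0}$ and returns a set $A\in\mathcal F$, with its utilities, such that
\begin{equation}\label{eq:oracle}
f(A)+z\cdot g(A)\ \ge\ \rho f(S)+\mu\,z\cdot g(S)\qquad\text{for all }S\in\mathcal F .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Given a $(\rho,\mu)$-oracle and $\epsilon\in(0,1/2]$, there is a randomized algorithm that always returns a $((1-\epsilon)\rho,(1-\epsilon)\mu)$-approximation for \textbf{P.0} and makes $O(T)$ calls in expectation. The implied constant is absolute. Apart from the calls, the expected running time is polynomial in $m$, $\log(1/\epsilon)$ and the encoding length of the numbers.
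\end{theorem}

We derive the theorem from a covering game. Let $\Delta$ be the probability simplex with coordinates $0,1,\dots,m$, where coordinate $0$ will carry the objective. Fix $\delta\in(0,1/20]$ and $1\le B\le m/\delta$. Put $W_0=2/\delta$ and $W_1=\dots=W_m=B$. A \emph{responder} answers each query $p\in\Delta$ with a vector $a$ satisfying
\begin{equation}\label{eq:resp}
0\le a_i\le W_i\ \text{ for all }i,\qquad a\cdot p\ge1-3\delta .
\end{equation}

\begin{lemma}\label{lem:cover}
Against any responder, one can find a convex combination of answers whose coordinates are all at least $1-5\delta$, with $O(H(m,B/\delta^2))$ queries in expectation. The expected time is polynomial in $m$, $\log(1/\delta)$ and the encoding length of the answers. For $\delta\le1/m$ the procedure is deterministic.
\end{lemma}

We maintain the polytope
\[
Q=\{q\in\Delta:\ a\cdot q\le1-5\delta\text{ for all answers $a$ received so far}\}.
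\]
Once $Q$ is empty, the minimax theorem gives the required combination, and a linear program finds it. So the task is to make $Q$ empty quickly.

Put $s_i=24W_i/\delta^2$. For $q\in\Delta$ and $r\in\mathbb R_{>0}^{m+1}$ define
\[
D(q,r)=\sum_{i=0}^m s_i\Big(q_i\ln\frac{q_i}{r_i}-q_i+r_i\Big).
\]
This function is non-negative, jointly convex in $(q,r)$, and strongly convex in $q$ on $\Delta$. Let $\pi(r)=\prod_i\lambda_ie^{-\lambda_ir_i}$, where $\lambda_0=1$ and $\lambda_1=\dots=\lambda_m=m$. For a non-empty compact convex $Q\subseteq\Delta$, let $q_Q(r)$ be the minimizer of $D(\cdot,r)$ over $Q$, and set
\[
\psi_Q(r)=e^{-D(q_Q(r),r)},\qquad \Phi(Q)=\int\psi_Q(r)\,\pi(r)\,dr .
\]
Set $\psi_\emptyset=0$ and $\Phi(\emptyset)=0$. The potential $\Phi$ is monotone under inclusion and at most $1$. Let $\nu_Q$ be the probability measure with density $\psi_Q\pi/\Phi(Q)$. The \emph{center} of $Q$ is
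\[
c(Q)=\mathbb E_{r\sim\nu_Q}[q_Q(r)] .
\]
Starting from $Q=\Delta$, the algorithm repeats two steps until $Q$ is empty.
\begin{itemize}
\item Compute an estimate $p\in\Delta$ of $c(Q)$ and query it.
\item On receiving $a$, replace $Q$ by $\{q\in Q:a\cdot q\le1-5\delta\}$.
\end{itemize}
We first bound the number of rounds, then the running time, and finally return to \textbf{P.0}.

\paragraph{Bounding the range of the potential.}
Let $\Lambda=H(m,s_1)+\ln(1+s_0)+1$. Since $H(m,s_1)\ge\ln(1+s_1)$ and $s_0=48/\delta^3$, we have $\Lambda=O(H(m,B/\delta^2))$.

\begin{lemma}\label{lem:range}
If $Q\ne\emptyset$, then $\Phi(Q)\ge e^{-\Lambda}$.
\end{lemma}
\begin{proof}
Take $q\in Q$ and write $k_i=s_iq_i$. Integrating each coordinate, with $0^0=1$, gives
\[
\Phi(Q)\ge\Phi(\{q\})=\prod_{i=0}^m\frac{\lambda_i}{\lambda_i+s_i}\Big(\frac{s_i}{\lambda_i+s_i}\Big)^{k_i}\frac{e^{k_i}\Gamma(k_i+1)}{k_i^{k_i}} .
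\]
The last fraction is at least $1$, because $\Gamma(k+1)\ge\int_k^\infty x^ke^{-x}dx\ge k^ke^{-k}$. Hence
\[
-\ln\Phi(Q)\le\sum_i\ln(1+s_i/\lambda_i)+\sum_iq_is_i\ln(1+\lambda_i/s_i).
\]
Coordinate $0$ contributes at most $\ln(1+s_0)+1$. The others together contribute at most $H(m,s_1)$. \qed
\end{proof}

\paragraph{Showing that a cut makes progress.}
The functional $\Phi$ is not a measure. Still, it satisfies Gr\"unbaum's inequality at $c(Q)$, and it is nearly additive on separated sets.

\begin{lemma}\label{lem:center}
For every vector $a$, $\ \Phi(\{q\in Q:a\cdot q\ge a\cdot c(Q)\})\ge\Phi(Q)/e$.
\end{lemma}
\begin{proof}
Let $Q_y=\{q\in Q:a\cdot q\ge y\}$ and $G(y)=\Phi(Q_y)/\Phi(Q)$. By joint convexity of $D$, the function $(r,y)\mapsto\min_{q\in Q_y}D(q,r)$ is convex. Thus $\psi_{Q_y}(r)\pi(r)$ is log-concave in $(r,y)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\ln G$ is concave. It is finite for $y\le\max_{q\in Q}a\cdot q$.

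Draw $r\sim\nu_Q$, and let $Y=a\cdot q_Q(r)$ and $P(y)=\Pr[Y\ge y]$. If $a\cdot q_Q(r)\ge y$, then $\psi_{Q_y}(r)=\psi_Q(r)$. Hence $G\ge P$. Every real random variable satisfies $\Pr[P(Y)\le u]\le u$ for $u\in[0,1]$. Jensen's inequality now gives
\[
\ln G(\mathbb EY)\ \ge\ \mathbb E\ln G(Y)\ \ge\ \mathbb E\ln P(Y)\ \ge\ \int_0^1\ln u\,du=-1 .
\]
Since $\mathbb EY=a\cdot c(Q)$, the lemma follows. \qed
\end{proof}

\begin{lemma}\label{lem:split}
Let $0\le a_i\le W_i$ for all $i$. Let $Q^+=\{q\in Q:a\cdot q\ge1-4\delta\}$ and $Q^-=\{q\in Q:a\cdot q\le1-5\delta\}$. Then $\Phi(Q^+)+\Phi(Q^-)\le(1+e^{-3})\Phi(Q)$.
\end{lemma}
\begin{proof}
We may assume that both sets are non-empty. Fix $r$. Let $q^\pm=q_{Q^\pm}(r)$, let $\bar q\in Q$ be their midpoint, and write $q_i^\pm=\bar q_i(1\pm v_i)$ with $|v_i|\le1$. Put $J=\frac12D(q^+,r)+\frac12D(q^-,r)-D(\bar q,r)$. The terms that are affine in $q$ cancel, so
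\[
J=\frac12\sum_is_i\bar q_i\big[(1+v_i)\ln(1+v_i)+(1-v_i)\ln(1-v_i)\big]\ \ge\ \frac12\sum_is_i\bar q_iv_i^2 .
\]
Let $y=a\cdot q^-\in[0,1-5\delta]$ and $\theta=a\cdot(q^+-q^-)\ge\delta$. By Cauchy--Schwarz and $a_i/s_i\le\delta^2/24$,
\[
\frac{\theta^2}4=\Big(\sum_ia_i\bar q_iv_i\Big)^2\le 2J\sum_i\frac{a_i^2\bar q_i}{s_i}\le\frac{\delta^2}{24}(2y+\theta)J .
\]
Since $\theta^2/(2y+\theta)$ increases with $\theta$, we get $J\ge6/(2y+\delta)\ge3$. Therefore
\[
\min\{\psi_{Q^+}(r),\psi_{Q^-}(r)\}\le\sqrt{\psi_{Q^+}(r)\psi_{Q^-}(r)}=e^{-J-D(\bar q,r)}\le e^{-3}\psi_Q(r).
\]
The larger of the two values is at most $\psi_Q(r)$. Add these bounds and integrate against $\pi$. \qed
\end{proof}

Call a round \emph{accurate} if $\|p-c(Q)\|_1\le\delta/\max_iW_i$. In an accurate round, (\ref{eq:resp}) gives $a\cdot c(Q)\ge1-4\delta$. Then $\Phi(Q^+)\ge\Phi(Q)/e$ by Lemma~\ref{lem:center}, and Lemma~\ref{lem:split} yields
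\[
\Phi(Q^-)\le(1+e^{-3}-e^{-1})\,\Phi(Q)\le0.7\,\Phi(Q).
\]
No round increases $\Phi$. By Lemma~\ref{lem:range}, there are at most $3\Lambda+1$ accurate rounds. If each round is accurate with conditional probability at least $1/2$, the expected number of rounds is at most $6\Lambda+2$.

\paragraph{Running in polynomial time.}
Suppose first that $\delta>1/m$. Then $\Lambda$ and all $s_i$ and $W_i$ are polynomially bounded in $m$. The density of $\nu_Q$ is proportional to $e^{-\phi}$, where $\phi(r)=\lambda\cdot r+\min_{q\in Q}D(q,r)$ is convex. We have $\partial D/\partial r_i\in[-s_i/r_i,s_i]$. So translating $r$ by $\tau\mathbf1$, with $\tau>0$, raises $\phi$ by at most $\tau\sum_i(\lambda_i+s_i)$. This and Lemma~\ref{lem:range} give, respectively,
\[
\nu_Q(r\ge\tau\mathbf1)\ge e^{-\tau\sum_i(\lambda_i+s_i)},\qquad\nu_Q(r_i>R)\le e^{\Lambda-R}.
\]
For any inverse polynomial $\eta$, we can thus choose polynomially bounded $1/\tau$ and $R$ so that the cube $[\tau,R]^{m+1}$ has mass at least $1-\eta$. On this cube $\phi$ has a polynomial Lipschitz constant. So does $q_Q$, by strong convexity. Both can be evaluated to exponentially small error by convex programming over the rational polytope $Q$ \cite{GLS}.

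The algorithm of Applegate and Kannan \cite{AK} samples from a density proportional to $e^{-\phi}$ on a cube, for convex Lipschitz $\phi$, within total variation distance $\eta$. Its time is polynomial in the dimension, the side length, the Lipschitz constant and $1/\eta$. We average $q_Q(r)$ over polynomially many samples and round to a point of $\Delta$ with $O(\log m)$ bits per coordinate. By Hoeffding's inequality, the round is accurate with probability at least $1/2$.

Now suppose that $\delta\le1/m$. Here $H(m,B/\delta^2)\ge m\ln(1/\delta)$, and ordinary cutting planes already meet the bound. We use Vaidya's deterministic polynomial-time method \cite{Vaidya}. Given a separation oracle for a convex subset of $[-2,2]^d$ that contains a ball of radius $\zeta/2$, it queries a point of that set within $O(d\log(d/\zeta))$ steps. Run it for this many steps with $d=m+1$ and $\zeta=\delta/\sum_iW_i$, which is $O(m\log(1/\delta))$ steps. If its query $x$ violates $x\ge0$ or $\sum_ix_i\ge1$, return the violated inequality. Otherwise send $x/\|x\|_1$ to the responder. The answer has $a\cdot x\ge1-3\delta$, and we return the cut $\{y:a\cdot y\le1-4\delta\}$.

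If some $q$ remained in $Q$ at the end, every cut would be valid for the cube $q+[0,\zeta]^{m+1}$, and no query would lie in that cube. This contradicts Vaidya's guarantee. Lemma~\ref{lem:cover} is proved.

\paragraph{Recovering a solution to \textbf{P.0}.}
Let $\delta=\epsilon/10$ and $B=\min\{W,m/\delta\}$. Call the oracle at $z=0$ to obtain $A_0$, and put $F=f(A_0)$. If this value is zero, then $f\equiv0$ and we put $F=1$. In both cases $\rho f(S)\le F$ for all $S$, so $\rho\,OPT\le F$.

We build a responder that uses one call per query. Given $p\in\Delta$, set
\[
\tilde p_0=\begin{cases}p_0&\text{if }p_0\ge\delta,\\ \rho\delta&\text{otherwise,}\end{cases}\qquad
\tilde p_t=\begin{cases}p_t&\text{if }p_t\ge\delta/m,\\ 0&\text{otherwise,}\end{cases}\qquad
z_t=\frac{F\tilde p_t}{\tilde p_0\,\mu\alpha_t}.
\]
Let $A$ be the set returned at $z$. Put $u_t=g_t(A)/(\mu\alpha_t)$ and $\xi=\sum_{t\in[m]}\tilde p_t(1-u_t)$, so that $\xi\le1$. The left side of (\ref{eq:oracle}) is non-negative. Averaging (\ref{eq:oracle}) over an optimal solution therefore gives $f(A)+z\cdot g(A)\ge\rho\,OPT+\mu\,z\cdot\alpha$, that is,
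\begin{equation}\label{eq:xi}
\xi\le\tilde p_0\,\frac{f(A)-\rho\,OPT}{F}.
\end{equation}
We answer with $a_t=\min\{u_t,m/\delta\}$ for $t\in[m]$. We take $a_0=\max\{0,1+\xi/p_0\}$ if $p_0\ge\delta$, and $a_0=0$ otherwise. Then $0\le a_i\le W_i$ for all $i$, and
\begin{equation}\label{eq:a0}
a_0\le1+\frac{f(A)-\rho\,OPT}F,\qquad p_0(a_0-1)\ge\xi-2\delta .
\end{equation}
The first inequality follows from (\ref{eq:xi}) and $\rho\,OPT\le F$. The second is immediate if $p_0\ge\delta$. If $p_0<\delta$, it holds because (\ref{eq:xi}) gives $\xi\le\rho\delta f(A)/F\le\delta$.

It remains to check that $a\cdot p\ge1-3\delta$. If some $t\in[m]$ has $\tilde p_t>0$ and $a_t<u_t$, then already $a_tp_t\ge1$. Otherwise $\sum_{t\in[m]}p_t(a_t-1)\ge-\xi-\delta$, since the groups with $\tilde p_t=0$ have total weight at most $\delta$. Adding the second inequality of (\ref{eq:a0}) proves (\ref{eq:resp}).

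By Lemma~\ref{lem:cover} and (\ref{eq:a0}), we obtain a distribution on the returned sets with
\[
\mathbb Eg\ge(1-5\delta)\mu\alpha,\qquad\mathbb Ef\ge\rho\,OPT-5\delta F .
\]
Our lottery follows this distribution with probability $1-5\delta$ and selects $A_0$ otherwise. Group $t$ receives at least $(1-5\delta)^2\mu\alpha_t\ge(1-\epsilon)\mu\alpha_t$. If $f\equiv0$, the objective needs no argument. Otherwise its value is at least
\[
(1-5\delta)(\rho\,OPT-5\delta F)+5\delta F\ \ge\ (1-\epsilon)\rho\,OPT .
\]
Finally, $H(m,B/\delta^2)\le100\,T$ if $W\le m$. If $W>m$, then $H(m,B/\delta^2)\le H(m,m/\delta^3)=O(m\log(1/\epsilon))=O(T)$. This proves Theorem~\ref{thm:main}. \qed

\section{Optimality of the Framework}\label{sec:opt}
Call an algorithm \emph{black-box} if it knows only $m,\alpha,\rho,\mu,W,\epsilon$ and the oracle's answers, and its lottery is supported on sets that the oracle has returned. This includes the reduction of \cite{TY}, the three methods in the table, and ours.

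The factors $\rho$ and $\mu$ cannot be improved in this model. Take two sets with utilities $(f,g)=(1,\alpha)$ and $(\rho,\mu\alpha)$. An oracle that always returns the second one satisfies (\ref{eq:oracle}). The number of calls cannot be improved either.

\begin{theorem}\label{thm:lower}
Let $\rho,\mu\in(0,1]$, $m\ge8$, $0<\epsilon\le10^{-3}$ and $W\ge\max\{2,1/\mu\}$. Suppose that a black-box algorithm returns a $((1-\epsilon)\rho,(1-\epsilon)\mu)$-approximation with probability at least $1/2$, for every instance and every $(\rho,\mu)$-oracle. Then in the worst case it makes $\Omega(T)$ calls in expectation. The implied constant is absolute.
\end{theorem}

The condition $W\ge1/\mu$ holds in every feasible instance. The next theorem gives the cost of removing the loss $1-\epsilon$. Its upper bound is a standard rounding argument. Its lower bound shows that this loss is unavoidable in a bound that is independent of the data.

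\begin{theorem}\label{thm:exact}
Fix rational $\rho,\mu\in(0,1]$, and let all utilities and quotas be integers at most $2^b$, for a known $b\ge1$. A $(\rho,\mu)$-approximation for \textbf{P.0} can be found in deterministic polynomial time with $O(m^2(b+\log m))$ calls. If $\mu<1$, $m\ge4$ and $b$ is large enough in terms of $\mu$, then any black-box algorithm that finds one with probability at least $1/2$ needs $\Omega(m^2b)$ expected calls in the worst case.
\end{theorem}

Both theorems are proved in the appendix.

\section{Applications}
Theorem~\ref{thm:main} can be used with any oracle that satisfies (\ref{eq:oracle}). We record two examples from \cite{TY} and one consequence for games.

\subsection{Submodular Utilities}
Let $f$ and all $g_t$ be non-negative, monotone and submodular, and let $\mathcal F=\{S:|S|\le k\}$. Then $f+z\cdot g$ has the same properties, so the greedy algorithm is a $(1-1/e,1-1/e)$-oracle \cite{NWF}. We use a rational number just below $1-1/e$ for $\rho$ and $\mu$.
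\begin{proposition}
A $(1-1/e-\epsilon,\,1-1/e-\epsilon)$-approximation can be computed with $O(m\log(1/\epsilon))$ greedy runs in expectation.
\end{proposition}

\subsection{Assortments with Market Share Quotas}
Let $f$ be the revenue and $g_t$ the market share of group $t$ under the multinomial logit model. As observed in \cite{TY}, maximizing $f+z\cdot g$ is an unconstrained assortment problem, which can be solved exactly \cite{TvR}. Shares are at most $1$, so we may take $W=1/\alpha_{\min}$, where $\alpha_{\min}=\min_t\alpha_t$.
\begin{proposition}
A $(1-\epsilon,1-\epsilon)$-approximation can be computed by solving $O(\alpha_{\min}^{-1}\epsilon^{-2}\log(2+\epsilon^2m\alpha_{\min}))$ unconstrained assortment problems in expectation.
\end{proposition}

\subsection{Max-Min Fairness and Zero-Sum Games}
Consider a game with payoffs in $[0,1]$, in which the minimizing player chooses among $m+1$ rows. For a mixed row strategy $p$, let $v$ be the payoff column of a best response. The vector $a=\mathbf1+v-(p\cdot v)\mathbf1$ satisfies (\ref{eq:resp}) with $B=2$, and $p\cdot v$ is at least the value of the game. Lemma~\ref{lem:cover} with $\delta=\epsilon/10$ gives the following.
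\begin{proposition}
A strategy for the maximizing player that is optimal up to an additive $\epsilon\le1/2$ can be found with $O(H(m,\epsilon^{-2}))$ best responses in expectation. This is $O(\epsilon^{-2}\log(2+\epsilon^2m))$.
\end{proposition}

\section{Discussion on Other Fairness Notions}
Tang and Yuan also study two-sided quotas and pairwise parity. Both require the vector of expected group utilities to lie in a polytope. Scale so that $g(S)\in[0,1]^m$, and let $\mathcal K\subseteq[0,1]^m$ be an explicitly given polytope. Consider a feasible instance of
\[
\boxed{\ \textbf{P.K}\quad \max_{x\ge0}\ \sum_{S\in\mathcal F}x_Sf(S)\quad\text{s.t.}\quad
\sum_{S\in\mathcal F}x_Sg(S)\in\mathcal K,\qquad\sum_{S\in\mathcal F}x_S\le1.\ }
\]
As in \cite{TY}, the oracle must now accept multipliers of either sign.

\begin{theorem}\label{thm:variants}
Suppose that (\ref{eq:oracle}) holds for all $z\in\mathbb R^m$, and let $\epsilon\in(0,1/2]$. With $O(H(m,\epsilon^{-2}))$ expected calls and expected polynomial time, one can find a lottery whose value is at least $(1-\epsilon)\rho$ times the optimum of \textbf{P.K}, and whose vector of expected group utilities is within $\ell_\infty$-distance $\epsilon$ of $\mu\mathcal K$.
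\end{theorem}

For two-sided quotas $\alpha_t\le\mathbb Eg_t\le\beta_t$, this gives $\mu\alpha_t-\epsilon\le\mathbb Eg_t\le\mu\beta_t+\epsilon$. For pairwise gaps of at most $\gamma$, it gives gaps of at most $\mu\gamma+2\epsilon$. Unlike the corresponding results of \cite{TY}, these guarantees allow an additive error in the constraints. In return, the number of calls is $O(m\log(1/\epsilon))$, even for the $m^2$ pairwise constraints. The proof is in the appendix.

\section{Conclusion}
We have determined, up to an absolute constant, how many oracle calls a group-fair lottery requires in terms of the number of groups, the width and the accuracy. One potential function attains this number in every regime. Its implementation relies on log-concave sampling and is not designed to be practical. We leave open whether the same call bound can be reached deterministically in polynomial time, and whether the lower bound of Theorem~\ref{thm:exact} holds for $\mu=1$.

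\section{Appendix}
\subsection{Proof of Theorem \ref{thm:lower}}
Let $k=\lfloor\min\{W/2,m/8\}\rfloor\ge1$ and $M=\lfloor m/k\rfloor\ge8$. We have $m\le2kM$ and $\min\{W,m\}\le16k$. It therefore suffices to prove a lower bound of $\Omega(kH(M,\epsilon^{-2}))$.

\paragraph{A block construction.}
Let $\mathcal V_1,\dots,\mathcal V_k\subset[-1,1]^d$ be finite sets, where $2d\le M$, each with $0$ in its convex hull. Form $k$ blocks of $2d$ groups each, and let any remaining groups be copies of the first group. For every $j$ and $v\in\mathcal V_j$, create a feasible set with utilities $k(\mathbf1+v,\mathbf1-v)$ on block $j$ and zero on the other blocks. Put $\alpha_t=1/\mu$, add one \emph{hidden} set with $g=\alpha$, and let $f\equiv1$. This instance is feasible and has width $W$.

The oracle returns a non-hidden set that maximizes $z\cdot g$. The vector $\mathbf1=\mu\alpha$ is a convex combination of the non-hidden utility vectors, so (\ref{eq:oracle}) holds for the hidden set too.

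Consider a successful output. Let $w_j$ be its mass on block $j$, and let $\bar v_j$ be the conditional mean of $v$ on that block. Then $kw_j(1-\|\bar v_j\|_\infty)\ge1-\epsilon$. The numbers $kw_j-(1-\epsilon)$ are thus non-negative, and their average is at most $\epsilon$. By Markov's inequality, at least $k/2$ blocks have $kw_j\le1+\epsilon$. We call these blocks \emph{good}. They satisfy
\begin{equation}\label{eq:good}
\|\bar v_j\|_\infty\le2\epsilon .
\end{equation}
We distinguish two cases, using an absolute constant $C\ge2$ fixed below.

\paragraph{Case 1: $M\epsilon^2\ge C$.}
Following the approach of \cite{KY}, we show that the support must be large. Let $h=\lfloor1/(300\epsilon^2)\rfloor$, $l=\lfloor\log_C(M\epsilon^2)\rfloor\ge1$ and $N=2lh$. Let $X$ be the set of vectors in $\mathbb R^N$ with at least $lh$ coordinates equal to $-1/N$.

Fix $x\in X$ and draw $\sigma\in\{\pm1\}^N$ uniformly. Split $lh$ of these coordinates into $l$ parts of size $h$. By the Paley--Zygmund inequality, a sum of $h$ random signs is at most $-\sqrt h/2$ with probability at least $3/32$. The other coordinates contribute a non-negative amount to $\sigma\cdot x$ with probability at least $1/2$. Hence
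\[
\Pr\big[\sigma\cdot x\ge1/(4\sqrt h)\big]\ge\tfrac12(3/32)^l\ge22^{-l}.
\]
We use the net theorem of \cite{BEHW}. For $\eta\le1/2$ and any finitely supported distribution on $\mathbb R^N$, some $O((N/\eta)\log(1/\eta))$ points of the support meet every halfspace of probability at least $\eta$. Taking $\eta=22^{-l}$, we obtain $\Sigma\subseteq\{\pm1\}^N$ of size $O(hl^2\,22^l)$ with $\max_{\sigma\in\Sigma}\sigma\cdot x\ge1/(4\sqrt h)$ for all $x\in X$. If $C$ is large enough, then $2|\Sigma|\le C^l/\epsilon^2\le M$.

Let every $\mathcal V_j$ consist of the vectors $v^i=\big(\frac12\sigma\cdot(e_i-\mathbf1/N)\big)_{\sigma\in\Sigma}$ for $i\in[N]$. They sum to zero. If a distribution $\omega$ on $[N]$ has support of size at most $lh$, then $\omega-\mathbf1/N\in X$, and so $\|\sum_i\omega_iv^i\|_\infty\ge1/(8\sqrt h)>2\epsilon$. By (\ref{eq:good}), a successful output uses at least $klh/2=\Omega(kH(M,\epsilon^{-2}))$ sets. Each of them costs a call.

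\paragraph{Case 2: $M\epsilon^2<C$.}
Here we combine many small search problems. The use of nested intervals and the accounting of revealed bits are in the spirit of \cite{NY,BGP}.

Let $n$ be the largest power of two with $8n\le M$ and $5000\cdot81\,n\epsilon^2\le1$. The value $n=1$ qualifies. Let $L\ge1$ be the largest integer with $5000\cdot81^Ln\epsilon^2\le1$. By maximality, $n=\Omega(M)$ and $L=\Omega(1+\ln(1+1/(M\epsilon^2)))$. Thus $nL=\Omega(H(M,\epsilon^{-2}))$, and it suffices to prove a bound of $\Omega(knL)$.

For a binary string $\sigma$, let $I_\sigma=[\ell_\sigma,u_\sigma]$ be its Cantor interval. That is, the empty string has $[0,1]$, and $I_{\sigma0}$ and $I_{\sigma1}$ are the left and right thirds of $I_\sigma$. A string $\sigma$ of length $l\in[L]$ has two \emph{points of level $l$} in the plane,
\[
3^{-l}(1,u_\sigma)\qquad\text{and}\qquad-3^{-l}(1,\ell_\sigma).
\]
The origin has level $L+1$. A \emph{gadget} has a uniformly random secret $\theta\in\{0,1\}^L$. It contains the origin and the points of all non-empty prefixes of $\theta$. We need two facts.

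\begin{itemize}
\item[(a)] \emph{Every convex combination of the nonzero points of a gadget has Euclidean norm at least $\kappa=9^{-L}/3$.} Indeed, let $\chi\in[0,1]$ be the midpoint of $I_\theta$. Each such point $(x,y)$ satisfies $y-\chi x\ge9^{-L}/2$.
\item[(b)] \emph{Let $|\sigma|=l<L$. The convex hull of the four points of $\sigma0$ and $\sigma1$ contains the origin and the points of all longer extensions of $\sigma$.} To see this, apply the linear map $(x,y)\mapsto3^{l+1}(x,3^l(y-\ell_\sigma x))$. The four points become $(1,\frac13)$, $(-1,0)$, $(1,1)$ and $(-1,-\frac23)$. Their hull is $\{|x|\le1,\ -\frac16\le y-\frac x2\le\frac12\}$. The other points take the form $t(1,\chi)$ with $|t|\le\frac13$ and $\chi\in[0,1]$, so they lie in it.
\end{itemize}

Each block receives $n$ gadgets, and all secrets are independent. To a point $(x,y)$ of the $i$th gadget of a block, associate the vector $\mathbf e\in\mathbb R^{4n}$ whose $i$th quadruple is $(1,x,y,0)$ and whose other entries vanish. Let $\mathbf e^*$ have $(1/n,0,0,0)$ in every quadruple, and let $U$ be a Hadamard matrix of order $4n$. The set $\mathcal V_j$ consists of the vectors $U(\mathbf e-\mathbf e^*)/4\in[-1,1]^{4n}$. Those coming from the $n$ origins sum to zero.

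We have $\|Uw\|_\infty\ge\|w\|_2$ for all $w$. So in a good block, the conditional mean $\bar{\mathbf e}$ satisfies $\|\bar{\mathbf e}-\mathbf e^*\|_2^2\le64\epsilon^2$. Consider a gadget of conditional weight $\omega$ whose origin was never returned. By (a), it contributes at least $(\omega-1/n)^2+\omega^2\kappa^2\ge\kappa^2/(4n^2)$ to this squared norm. If the block had at least $n/2$ such gadgets, the total would be at least $81^{-L}/(72n)>64\epsilon^2$. Success therefore requires that the origins of at least $kn/4$ gadgets be returned.

We now specify how the oracle breaks ties. For a query $z$, the value $z\cdot g$ is an affine function of $(x,y)$ within each gadget, and this function does not depend on the secrets. List all candidate points, over all gadgets and all strings and including the origins, by decreasing value. Break ties by increasing level and then by a fixed rule. The oracle returns the first candidate that is present in its gadget.

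This oracle can be simulated while revealing the secrets bit by bit. Take the first candidate not excluded by the bits revealed so far, and let $\sigma$ be the revealed prefix of its gadget. If the candidate belongs to a prefix of $\sigma$, or if $|\sigma|=L$, then it is present and we return it. Otherwise, by (b) and the tie-breaking rule, it is a point of $\sigma0$ or $\sigma1$. We then reveal the next bit. With probability $1/2$ the candidate is present and the call ends. If it is absent, we repeat.

Each call thus reveals at most two bits in conditional expectation. An origin is returned only after all $L$ bits of its gadget are revealed. A successful run therefore reveals at least $knL/4$ bits, and the expected number of calls is at least $knL/16$. The same bound then holds for some fixed choice of secrets. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
\paragraph{Upper bound.}
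Write $b^*=m(b+\log m)$. Run the algorithm of Theorem~\ref{thm:main} with $W=\infty$ and $\epsilon=2^{-\lceil cb^*\rceil}$, where $c$ is a large constant. Then $\delta\le1/m$, so the algorithm is deterministic, and it makes $O(mb^*)$ calls. Let $\mathcal F'$ be the family of returned sets. For the analysis, consider maximizing $\theta\le1$ over $x\ge0$ supported on $\mathcal F'$, subject to
\[
\sum_Sx_Sf(S)\ge\theta\rho\,OPT,\qquad\sum_Sx_Sg(S)\ge\theta\mu\alpha,\qquad\sum_Sx_S\le1 .
\]
The optimum $\theta^*$ is at least $1-\epsilon$. By Cramer's rule, $OPT$ is a ratio of $O(b^*)$-bit integers. After clearing denominators, one of the $m+3$ constraints has $O(b^*)$-bit coefficients, and the others have $O(b)$-bit coefficients. By Cramer's rule again, $\theta^*$ has denominator $2^{O(b^*)}$. For large $c$ this forces $\theta^*=1$. Solving \textbf{P.0} over $\mathcal F'$ with quotas $\mu\alpha$ therefore gives a $(\rho,\mu)$-approximation.

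\paragraph{Lower bound.}
We adapt the idea behind the lower bound of Maass and Tur\'an for learning halfspaces \cite{MT}. Write $\mu=u/w$ with integers $0<u<w$. Let $n=\lfloor m/4\rfloor$, $b'=b-\lceil\log_2w\rceil$ and $K=2^{b'}$. Put $\alpha_t=wK$ and $f\equiv1$. For each $v\in\{-K,\dots,K\}^{2n}$, create a set with utilities $(uK\mathbf1+v,uK\mathbf1-v)$. Any remaining groups copy the first group. Add a hidden set with $g=\alpha$, which dominates all the others.

For a query $z$, the set indexed by $v$ has $z\cdot g=\mu\,z\cdot\alpha+y\cdot v$, where $y$ depends only on $z$. Every $v$ with $y\cdot v\ge0$ is therefore a valid answer. A lottery on non-hidden sets meets the quotas $\mu\alpha$ only if it has mass $1$ and the mean of $v$ is zero.

Let $L=nb'$. Choose $\vartheta_1,\dots,\vartheta_n\in(0,1)$ independently, each with a binary expansion consisting of $L$ random bits followed by a single $1$. Put $\vartheta=(\vartheta_1,\dots,\vartheta_n,K^{-1},\dots,K^{-n})$. For $i\in[n]$ and $l\in[L]$, let $\chi_{il}$ be the number whose expansion is the first $l-1$ bits of $\vartheta_i$ followed by a single $1$. Write $\chi_{il}=\sum_{j=1}^nd_jK^{-j}$ in base $K$, and let $v^{il}=(e_i,-d)$. Then $\vartheta\cdot v^{il}=\vartheta_i-\chi_{il}$. This is positive if the $l$th bit of $\vartheta_i$ is $1$, and negative otherwise.

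On each call, the oracle scans the pairs $(i,l)$ in lexicographic order. For each pair it takes the vector $v\in\{\pm v^{il}\}$ with $\vartheta\cdot v<0$, and returns it if $y\cdot v\ge0$. If the scan finishes, it returns $v=0$.

All nonzero answers satisfy $\vartheta\cdot v<0$. Success therefore requires the answer $0$, and hence a scan of all $nL$ bits. The vector $v^{il}$ depends only on earlier bits, so a bit scanned for the first time ends the call with probability at least $1/2$. The expected number of calls is thus at least $nL/4=\Omega(m^2b)$. \qed

\subsection{Proof of Theorem \ref{thm:variants}}
Apply Lemma~\ref{lem:cover} with $2m$ in place of $m$, $B=2$ and $\delta=\epsilon/10$. Let $OPT$ now denote the optimum of \textbf{P.K}, and define $A_0$, $F$ and $\tilde p_0$ as in Section~\ref{sec:alg}.

For a query $p=(p_0,p^+,p^-)$, let $w=p^+-p^-$, and let $y$ minimize $w\cdot y$ over $\mathcal K$. Call the oracle at $z=Fw/\tilde p_0$ to obtain $A$. If $f(A)+z\cdot g(A)<0$, replace $A$ by the outcome of making no selection, whose utilities are all zero. This is allowed because $\sum_Sx_S$ may be less than $1$.

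Averaging (\ref{eq:oracle}) over an optimal solution gives $f(A)+z\cdot g(A)\ge\rho\,OPT+\mu\,z\cdot y$. So (\ref{eq:xi}) holds with $\xi=w\cdot(\mu y-g(A))\le1$. Define $a_0$ as before, so that (\ref{eq:a0}) holds, and let $a^\pm=\mathbf1\pm(g(A)-\mu y)\in[0,2]^m$. Then $a\cdot p-1=p_0(a_0-1)-\xi\ge-2\delta$, and we have a responder.

Lemma~\ref{lem:cover} yields a distribution with $\mathbb Ef\ge\rho\,OPT-5\delta F$ and $\|\mathbb Eg-\mu\,\mathbb Ey\|_\infty\le5\delta$, where $\mathbb Ey\in\mathcal K$. Selecting $A_0$ with probability $5\delta$ restores the objective as in Section~\ref{sec:alg}. It moves each group utility by at most a further $5\delta$. \qed

\end{document}
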